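# Intervening on the Target Makes Its Direct Causes Efficiently Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find the at most $k$ direct causes of a target $Y$ among $d$ features of a linear causal model when the coefficients of $Y$ change across environments. The graph may be dense, and any number of features may be effects of $Y$. We assume that the noise is sub-Gaussian with invariant covariance, that $Y$ is unconfounded, and that the coefficient changes have full rank, quantified by a number $\kappa$. We give a polynomial-time algorithm that recovers the causes from $(k\kappa)^{O(1)}\theta^{-1}\log(dm)$ samples in each of $m$ environments. Here $\theta$ measures the loss in fit when a cause is omitted. The covariance of the features enters this sample bound only through $\theta$; no restricted eigenvalue, incoherence or faithfulness condition is needed. Random perturbations in $k+1$ environments give full rank. The dependence on $d$ and $\theta$ is minimax optimal, while the polynomial in $k\kappa$ is not optimized. If the changes are only required to have rank $k-k^{\epsilon}$, no polynomial-time algorithm exists unless $\mathsf{NP}=\mathsf{RP}$.

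**Index Terms.** Causal parents, linear models, interventions, sample complexity, computational complexity.

## 1. Introduction

A method for finding the causal parents $PA(Y)$ of a target $Y$ among features $X_1,\ldots,X_d$ is useful at scale only if it needs few samples and does not search over subsets. Invariant causal prediction [1] uses environments that leave the mechanism of $Y$ intact. It searches over subsets, and deciding whether a nontrivial invariant subset exists is NP-hard [2]. Du, Xiang and Soloveychik [3] proposed intervening on $Y$ alone, which is often a cheaper experiment. They proved an identifiability result, but their procedure tests exponentially many hypotheses and has no finite-sample guarantee.

There are two obstacles to an efficient method. First, some features are effects of $Y$, so regressing $Y$ on $X$ selects the wrong variables. Second, dense causal graphs can have exponentially ill-conditioned covariances. Standard guarantees for efficient sparse regression then give nothing, even when the causal order is known.

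This raises the question of *whether interventions on the target can remove the computational obstacle as well as the causal one*. We show that they can. For an unconfounded target and sub-Gaussian noise with invariant covariance, we prove the following.

- If the coefficient changes have full rank, a ratio of determinants is minimized exactly by the supersets of $PA(Y)$, and greedy selection has no other stopping point (Section 3).
- Under the same condition, greedy selection alternated with a compression step finds $PA(Y)$ in polynomial time. For a given signal strength, its sample size is logarithmic in $d$ and does not depend on the condition number (Section 4).
- The dependence on $d$ and on the signal strength is optimal. Without full rank the problem is NP-hard under randomized reductions, even in cases where few samples suffice (Section 5).

## 2. Background and Problem Formulation

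### A. Intervened Target Variable [3]

In each environment $e\in\mathcal E$, with $|\mathcal E|=m$, the data follow the acyclic linear model
$$
X^e=\alpha Y^e+BX^e+\varepsilon_X^e,\qquad Y^e=(\beta^e)^\top X^e+\varepsilon_Y^e. \tag{1}
$$
The set $PA=PA(Y)$ is the union of the supports of the $\beta^e$, and $1\le |PA|\le k$. Building on the invariant matching property [4], the identifiability theorem in [3] assumes that $Y$ has a child and that
$$
e\mapsto\beta_j^e\ \text{ is nonconstant for every } j\in PA. \tag{2}
$$

Solving the first equation of (1) gives
$$
X^e=W^e+vY^e,\qquad W^e=(I-B)^{-1}\varepsilon_X^e,\qquad v=(I-B)^{-1}\alpha. \tag{3}
$$
Thus $W$ is the value that $X$ would take if $Y$ were set to zero. Acyclicity gives $v_j=0$ for $j\in PA$. We do not know $v$ and do not observe $W$.

### B. Sparse Recovery

Changes between linear causal models can be estimated from differences of precision matrices [5], [6], [7]. The high-dimensional guarantees for this approach rely on incoherence or eigenvalue conditions. Guarantees for the multi-task group Lasso use restricted eigenvalues [8]. For Gaussian graphical models, the condition number can be avoided by searching over subsets [9], or in polynomial time for special classes [10].

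The closest precedent for our rank condition is joint sparse recovery. There, MUSIC and its relatives exploit a full-rank coefficient matrix [11], [12]. These methods observe all responses on the same design matrix. In (1), different environments contain different units, and the design $W$ is hidden by the unknown term $vY$.

Our greedy step is related to simultaneous matching pursuit [13]. Our compression step combines a covariance reduction, in the spirit of [14], with the barycentric spanners of [15].

### C. Assumptions

Write $\operatorname{av}$ for the uniform average over $e\in\mathcal E$. Let $\bar\beta=\operatorname{av}\beta^e$ and $b_j=\max_e|\beta_j^e|$.

**Assumption 1.** The covariance of $\varepsilon_X^e$ is nonsingular and does not depend on $e$. Also, $\operatorname{Var}(\varepsilon_Y^e)=\sigma^2>0$ and $\operatorname{Cov}(\varepsilon_X^e,\varepsilon_Y^e)=0$.

This allows hidden confounding among the features, and arbitrary mean shifts of all variables.

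**Assumption 2.** For some $\kappa\ge1$ and all $x\in\mathbb R^d$,
$$
\operatorname{av}\big(x^\top(\beta^e-\bar\beta)\big)^2\ \ge\ \kappa^{-2}\sum_{j\in PA}b_j^2x_j^2 .
$$

A finite $\kappa$ exists exactly when the differences $\beta^e-\beta^h$ span $\mathbb R^{PA}$. This is stronger than (2) and requires $m>|PA|$. It concerns only the coefficients of $Y$.

**Assumption 3.** For some $\theta\in(0,1]$ and every $T$ with $|T|\le k$ and $PA\not\subseteq T$,
$$
\operatorname{av}\ \min_{x}\operatorname{Var}(Y^e-x^\top W_T^e)\ \ge\ (1+\theta)\sigma^2 .
$$

Under Assumption 1 such a $\theta$ always exists. When $Y$ has no children, it is the usual signal strength for best subset selection.

**Assumption 4.** Every centered linear combination of $(\varepsilon_X^e,\varepsilon_Y^e)$ has sub-Gaussian norm at most $\psi$ times its standard deviation.

**Remark 1.** The number $\theta$ can be large even when the conditioning is extremely poor. Take the complete graph with unit weights, $W_j=\sum_{i<j}W_i+\varepsilon_j$, with independent standard normal noises. Let $\sigma=1$ and $|\beta_j^e|\ge1$ on $PA$. For $i<j$, the correlation of $W_i$ and $W_j$ is $1-O(4^{-i})$.

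Nevertheless, $\theta=1/(2k+4)$ is admissible. Suppose that $\sum a_iW_i=\sum c_i\varepsilon_i$, with at most $2k$ nonzero $a_i$ and with $|a_j|\ge1$. Then $a_l=c_l-\sum_{i>l}c_i$. Set $a_{d+1}=c_{d+1}=0$, and take the first $l>j$ with $a_l=0$. We get $a_j=c_j-\sum_{j<i<l}c_i-2c_l$, and hence $1\le(2k+4)\sum c_i^2$.

## 3. Identifiability

Let $\Sigma^e$ be the covariance of $(Y^e,X^e)$, and let $\Sigma=\operatorname{av}\Sigma^e$. A subscript $T$ denotes the principal submatrix for $(Y,X_T)$. For $i\notin T$, define
$$
\Theta(T)=\frac{\operatorname{av}\det\Sigma_T^e}{\det\Sigma_T},\qquad g_i(T)=1-\frac{\Theta(T\cup\{i\})}{\Theta(T)}. \tag{4}
$$
We call $g_i(T)$ the *gain* of feature $i$. Box's test for equal covariances [16] uses the geometric mean of the same determinants. The arithmetic mean is what gives the bounds below.

Rescaling the variables changes neither (4), nor the assumptions, nor the algorithm of Section 4. In the proofs of Theorems 1 and 2 we therefore take $\sigma=1$ and $b_j=1$ for $j\in PA$. Put $\lambda=k\kappa$.

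We treat $Y$, $X_i$ and $W_i=X_i-v_iY$ as vectors in the space of linear forms in $(Y,X)$. The matrices $\Sigma^e$ and $\Sigma$ define inner products $\langle\cdot,\cdot\rangle_e$ and $\langle\cdot,\cdot\rangle$ on this space. Let
$$
H_T=\operatorname{span}\{W_i:i\in T\},\qquad L_T=\operatorname{span}(Y,X_T)=\mathbb RY\oplus H_T,
$$
and let $H=H_{\{1,\ldots,d\}}$. By Assumption 1, all these inner products agree on $H$. The form $f_e=(\beta^e)^\top X$ belongs to $H$. In environment $e$, the form $Y-f_e$ is a unit vector orthogonal to $H$.

Write $\bar f=\operatorname{av}f_e$ and $\tau=\operatorname{av}\|f_e-\bar f\|^2$. For $h\in H$ and $t\in\mathbb R$,
$$
\|tY-h\|_e^2=t^2+\|tf_e-h\|^2,\qquad \|tY-h\|^2=t^2(1+\tau)+\|t\bar f-h\|^2. \tag{5}
$$

Let $P_T$ be the orthogonal projection of $H$ onto $H_T$, and define
$$
r_e(T)=\|f_e-P_Tf_e\|,\qquad R(T)=\operatorname{av}r_e(T)^2,\qquad \delta(T)=\max_{j\in PA}\|X_j-P_TX_j\|.
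$$
Assumption 3 says that $R(T)\ge\theta$ whenever $|T|\le k$ and $PA\not\subseteq T$.

Let $M=\operatorname{av}(\beta^e-\bar\beta)(\beta^e-\bar\beta)^\top$, restricted to $PA$, so that $M\succeq\kappa^{-2}I$. For $j\in PA$, the weights $w_e=[M^{-1}(\beta^e-\bar\beta)]_j$ satisfy
$$
\operatorname{av}w_e=0,\qquad \operatorname{av}w_e^2\le\kappa^2,\qquad X_j=\operatorname{av}(w_ef_e). \tag{6}
$$
Together with $\|\beta^e\|_1\le k$, this gives
$$
r_e(T)\le k\,\delta(T),\qquad \delta(T)\le\kappa\sqrt{R(T)}. \tag{7}
$$

**Theorem 1.** Under Assumptions 1 and 2, for every $T$ and every $i\notin T$,
$$
0\le g_i(T)\le\frac{R(T)-R(T\cup\{i\})}{1+R(T)}. \tag{8}
$$
If $PA\not\subseteq T$, then some $j\in PA\setminus T$ satisfies
$$
g_j(T)\ge\frac{\delta(T)^2}{\kappa^2(1+R(T))}\ge\frac{R(T)}{\lambda^2(1+R(T))}>0. \tag{9}
$$
In particular, $T$ minimizes $\Theta$ if and only if all its gains vanish, and this holds if and only if $T\supseteq PA$.

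*Proof:* The change of variables from $(Y,X_T)$ to $(Y,W_T)$ has determinant one. By (5), the determinants of $\Sigma_T^e$ and $\Sigma_T$ therefore equal $\det\operatorname{Cov}(W_T)$ multiplied, respectively, by
$$
s_e^2=\min_{h\in H_T}\|Y-h\|_e^2=1+r_e^2,\qquad s^2=\min_{h\in H_T}\|Y-h\|^2=1+\tau+\|\bar f-P_T\bar f\|^2 .
$$
Hence $\Theta=(1+R)/s^2$. Also $s^2\ge\operatorname{av}s_e^2=1+R$, since the minimum of an average is at least the average of the minima.

Let $u$ be the unit vector along $W_i-P_TW_i$. Put $c_e=\langle u,f_e\rangle$ and $\bar c=\operatorname{av}c_e$. Adding $i$ to $T$ lowers $s_e^2$ by $c_e^2$ and lowers $s^2$ by $\bar c^2$. Therefore
$$
1-g_i=\frac{1-\operatorname{av}c_e^2/(1+R)}{1-\bar c^2/s^2}.
$$
The denominator lies between $1-\bar c^2/(1+R)$ and $1$, so
$$
\frac{\operatorname{av}(c_e-\bar c)^2}{1+R}\ \le\ g_i\ \le\ \frac{\operatorname{av}c_e^2}{1+R}.
$$
This proves (8).

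If $PA\not\subseteq T$, then $\delta>0$ by nonsingularity. Take $i=j$ to be a parent attaining $\delta$. By (6),
$$
\delta=\langle u,X_j\rangle=\operatorname{av}\big(w_e(c_e-\bar c)\big)\le\kappa\big(\operatorname{av}(c_e-\bar c)^2\big)^{1/2}.
$$
With (7), this proves (9). The last assertion follows because $\Theta$ is nonincreasing and $R$ vanishes on supersets of $PA$. ∎

**Remark 2.** Adding the feature with the largest gain multiplies $R$ by at most $1-\lambda^{-2}$, whether or not that feature is a parent. This bounds the size of the greedy set only in terms of $\log R(\varnothing)$, which can be of order $d$ in Remark 1. To use few samples, we must keep $T$ small without losing the progress already made.

## 4. Algorithm

### A. Procedure

We observe $n$ i.i.d. copies $Z_1^e,\ldots,Z_n^e$ of $(Y^e,X^e)$ in each environment, with $n$ even. To remove the means, set
$$
\hat\Sigma^e=\frac1n\sum_{l\le n/2}(Z^e_{2l}-Z^e_{2l-1})(Z^e_{2l}-Z^e_{2l-1})^\top,\qquad \hat\Sigma=\operatorname{av}\hat\Sigma^e .
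$$
The corresponding empirical inner products are written $(\cdot,\cdot)_e$ and $(\cdot,\cdot)$, with seminorms $|\cdot|_e$ and $|\cdot|$. The estimate $\hat g_i(T)$ is obtained by substituting these matrices in (4).

We use the following result.

**Proposition 1** ([15])**.** Given $d$ vectors spanning a space of dimension $D$, one can select $D$ of them so that each of the $d$ vectors is a linear combination of the selected ones with coefficients in $[-2,2]$. This takes $d\,D^{O(1)}$ arithmetic operations.

The selected set is called a *spanner*. The operation $\operatorname{Compress}(T)$ returns $T$ if $|T|\le k$. Otherwise it proceeds as follows, with orthogonality, distances and eigenvectors all taken with respect to $(\cdot,\cdot)$.

1. On $L_T$, form the quadratic form
$$
Q(a)=\operatorname{av}\sup_{0\ne b\in L_T}\frac{\big((a,b)_e-(a,b)\big)^2}{|b|_e^2}.
$$
Its matrix is $\operatorname{av}\big[(\hat\Sigma^e_T-\hat\Sigma_T)(\hat\Sigma_T^e)^{-1}(\hat\Sigma^e_T-\hat\Sigma_T)\big]$. Let $F$ be spanned by $Y$ and the top $k$ eigenvectors of the restriction of $Q$ to $L_T\cap Y^\perp$.
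2. For every $i\le d$, let $\ell_i$ be the distance from $X_i$ to $F$. Put $T_0=\{i:\ell_i=0\}$. For $i\notin T_0$, let $p_i$ be the projection of $X_i$ onto $F\cap L_{T_0}^\perp$.
3. Let $T_1$ index a spanner of the vectors $p_i/\ell_i$, $i\notin T_0$. Return $T_0\cup T_1$.

The output need not be a subset of $T$.

The main procedure has an integer parameter $K$ and a cutoff $\gamma$. It starts from $T=\varnothing$.

1. **Test:** if $\hat g_i(T)\le\gamma$ for all $i\notin T$, go to step 3.
2. **Update:** if $K$ features have been added since the last compression (or since the start), replace $T$ by $\operatorname{Compress}(T)$. Otherwise add a feature maximizing $\hat g_i(T)$. Return to step 1.
3. **Output:** put $A=\operatorname{Compress}(T)$ and return $\{i\in A:\hat g_i(A\setminus\{i\})>\gamma\}$.

**Theorem 2.** There are absolute constants $C_0,C_1,c_1>0$ with the following property. Suppose that Assumptions 1–4 hold, and let $\zeta\in(0,1)$. Take $K=\lceil C_1\lambda^2\log(2\lambda)\rceil$ and $\gamma=c_1\theta\lambda^{-8}$, where $\lambda=k\kappa$. If
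$$
n\ \ge\ C_0\,\psi^4\lambda^{13}\,\theta^{-1}\log(2dm/\zeta), \tag{10}
$$
then, with probability at least $1-\zeta$, the procedure returns exactly $PA(Y)$ and uses
$$
O\big(mnd\,\lambda^{O(1)}\log(2\varrho/\theta)\big),\qquad \varrho=\operatorname{av}\operatorname{Var}(Y^e)/\sigma^2,
$$
arithmetic operations.

As usual, a symmetric eigendecomposition of order $q$ is counted as $O(q^3)$ operations.

Put $q=K+k+2$. The proof is deterministic on the event that
$$
|(a,b)_e-\langle a,b\rangle_e|\le\eta\|a\|_e\|b\|_e\quad\text{for all } e,\ \text{all } |U|<q,\ \text{and all } a,b\in L_U. \tag{11}
$$
By Cauchy–Schwarz, (11) implies the same inequality for the pooled inner products. In the next two lemmas we assume (11), $q\eta\le1/10$ and $|T|\le q-2$. The letter $C$ denotes an absolute constant that may change from line to line.

### B. Estimating the Gains

**Lemma 1.** Let $x=R(T)/(1+R(T))$. For every $i\notin T$,
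$$
|\hat g_i(T)-g_i(T)|\le C\big(\eta\sqrt x+q\eta x+q\eta^2\big).
$$

*Proof:* Let $V_e$ and $V$ be the squared distances from $X_i$ to $L_T$ in $\|\cdot\|_e$ and $\|\cdot\|$. In the notation of the proof of Theorem 1, put
$$
\omega_e=\frac{\det\Sigma^e_T}{\operatorname{av}\det\Sigma_T^e}=\frac{s_e^2}{1+R},\qquad \nu_e=\frac{V_e}{V}=\frac{1-c_e^2/s_e^2}{1-\bar c^2/s^2}.
$$
Schur complements give $1-g_i=\operatorname{av}(\omega_e\nu_e)$, and the same identity holds for the empirical quantities. By (11),
$$
\hat\omega_e=\omega_e(1+O(q\eta)),\qquad \hat\nu_e=\nu_e(1+O(\eta)).
$$
Since $1-g_i\le1$, we get $|\hat g_i-g_i|\le Cq\eta$. This proves the lemma when $R\ge1$.

Now suppose $R<1$, so that $R\le2x$. Since $\operatorname{av}\omega_e=1$,
$$
g_i=(1-\operatorname{av}\nu_e)-\operatorname{av}\big[(\omega_e-1)(\nu_e-1)\big], \tag{12}
$$
and likewise for $\hat g_i$. From $\operatorname{av}c_e^2\le R$ and $\bar c^2/s^2\le R/(1+R)\le1/2$, we obtain
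$$
\nu_e\le2,\qquad 1-\operatorname{av}\nu_e\le R,\qquad \operatorname{av}|\omega_e-1|\le2R,\qquad \operatorname{av}\big(\omega_e|\nu_e-1|\big)\le4R .
$$
The error in the second term of (12) is therefore
$$
\Big|\operatorname{av}\big[(\hat\omega_e-\omega_e)(\nu_e-1)+(\hat\omega_e-1)(\hat\nu_e-\nu_e)\big]\Big|\le Cq\eta R+C\eta(R+q\eta).
$$

For the first term, let $\pi_e$ be the $\langle\cdot,\cdot\rangle_e$-projection of $X_i$ onto $L_T$. By Pythagoras' theorem,
$$
\sqrt{V-\operatorname{av}V_e}=\min_{b\in L_T}\big(\operatorname{av}\|b-\pi_e\|_e^2\big)^{1/2}. \tag{13}
$$
For $b\in L_T$, the empirical projection satisfies
$$
|(\hat\pi_e-\pi_e,b)_e|=|(X_i-\pi_e,b)_e|\le\eta\sqrt{V_e}\,\|b\|_e .
$$
Hence $\|\hat\pi_e-\pi_e\|_e\le C\eta\sqrt{V_e}$. By the triangle inequality and (11), the quantity (13) differs from its empirical version by at most $C\eta\sqrt V$. Thus $\sqrt{1-\operatorname{av}\nu_e}$ is estimated to within $C\eta$. Its square is estimated to within $C(\eta\sqrt R+\eta^2)$. ∎

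### C. Compression

**Lemma 2.** There is an absolute constant $C_2\ge1$ such that $T'=\operatorname{Compress}(T)$ satisfies $|T'|\le k$ and
$$
\delta(T')\le C_2\lambda^3\big(\delta(T)+\eta\big).
$$

*Proof:* We may assume $|T|>k$. By (11), $\ell_i=0$ means that $X_i\in F$. Hence $\dim(F\cap L_{T_0}^\perp)=k-|T_0|$, and so $|T'|\le k$. Write $\delta=\delta(T)$.

*Step 1: $Q$ is small on the orthogonal complement of $F$.* Let
$$
G=\operatorname{span}\big(Y,\ P_TX_j:j\in PA\big),\qquad N=\{h\in H_T:\langle h,X_j\rangle=0\ \text{for all } j\in PA\}.
$$
For $h\in N$ we have $\langle h,Y\rangle_e=\langle h,f_e\rangle=0$. Thus $L_T=N\oplus G$, and this sum is orthogonal in every environment. Denote the components of $a$ by $a_N$ and $a_G$.

Suppose that $a\in L_T$ is $(\cdot,\cdot)$-orthogonal to $G$. Then
$$
\|a_G\|^2=\langle a,a_G\rangle-(a,a_G)\le\eta\|a\|\,\|a_G\|,
$$
so $\|a_G\|\le\eta\|a\|$. For $b\in L_T$ we have $(a,b)=(a,b_N)$ and $\|b_N\|\le\|b\|_e$. It follows that
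$$
|(a,b)-\langle a_N,b_N\rangle|\le\eta\|a\|\,\|b\|_e,\qquad |(a,b)_e-\langle a_N,b_N\rangle|\le\big(\|a_G\|_e+\eta\|a\|_e\big)\|b\|_e .
$$
Squaring and averaging over $e$ gives $Q(a)\le C\eta^2|a|^2$.

These vectors $a$ form a subspace of codimension at most $k$ in $L_T\cap Y^\perp$. By the Courant–Fischer theorem, the $(k+1)$st largest eigenvalue of $Q$ on $L_T\cap Y^\perp$ is at most $C\eta^2$. Therefore
$$
Q(a)\le C\eta^2|a|^2\qquad\text{for all } a\in L_T\cap F^\perp. \tag{14}
$$

*Step 2: every parent is close to $F$.* Take $a\in L_T\cap F^\perp$ with $|a|=1$, and write $a=tY+h$ with $h\in H_T$. In environment $e$, the form $y_e=Y-P_Tf_e\in L_T$ is orthogonal to $H_T$ and has norm $s_e$. So $\langle a,y_e\rangle_e=ts_e^2$. It follows that $|t|s_e\le\|a\|_e$, and averaging the squares gives $t^2(1+R)\le C$.

By (11) and (14),
$$
(a,y_e)=t(1+r_e^2)+\xi_es_e,\qquad \operatorname{av}\xi_e^2\le C\eta^2 .
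$$
Fix $j\in PA$ and its weights (6). As the weights average to zero, $P_TX_j=-\operatorname{av}(w_ey_e)$, and the constant term $t$ cancels. Using (7),
$$
|(a,P_TX_j)|=\big|\operatorname{av}\,w_e(tr_e^2+\xi_es_e)\big|\le\kappa\Big(|t|\sqrt R\,k\delta+C\eta(1+k\delta)\Big)\le C\lambda(\delta+\eta).
$$
The supremum of the left side over $a$ is the empirical distance from $P_TX_j$ to $F$. Since $|X_j-P_TX_j|\le C\delta$ by (11), we conclude that $\ell_j\le C\lambda(\delta+\eta)$.

*Step 3: every parent is close to $L_{T'}$.* A parent in $T_0$ lies in $L_{T'}$. For any other parent $j$, write $p_j/\ell_j=\sum_{i\in T_1}\mu_ip_i/\ell_i$ with $|\mu_i|\le2$. The form
$$
X_j-\sum_{i\in T_1}\mu_i\frac{\ell_j}{\ell_i}X_i
$$
has no component in $F\cap L_{T_0}^\perp$. Its component orthogonal to $F$ has empirical length at most $(2k+1)\ell_j$. Its remaining component lies in $L_{T_0}$. By (11), there are therefore $h'\in H_{T'}$ and $t'\in\mathbb R$ with
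$$
\|X_j-h'-t'Y\|\le Ck\lambda(\delta+\eta).
$$

*Step 4: removing $Y$.* By (6), every parent $i$ satisfies $\|X_i\|=\|\operatorname{av}w_e(f_e-\bar f)\|\le\kappa\sqrt\tau$. Hence $\|\bar f\|\le\lambda\sqrt\tau$. By (5),
$$
\|X_j-h'\|\le\|X_j-h'-t'\bar f\|+|t'|\lambda\sqrt\tau\le(1+\lambda)\|X_j-h'-t'Y\|.
$$
Combining this with Step 3 proves the lemma. ∎

### D. Proof of Theorem 2

Put $\Lambda=C_2\lambda^3$. Choose $C_1$ large and $c_1$ small so that
$$
K\ge\lambda^2,\qquad \lambda e^{-K/(4\lambda^2)}\le\frac1{2\Lambda},\qquad 9\lambda^2\Lambda^2\gamma<\theta. \tag{15}
$$
Set $\eta=c\sqrt{\gamma/q}$ for a small absolute constant $c$. We have $\lambda^2\le q\le C\lambda^2\log(2\lambda)$. Hence $\lambda\eta\le c\sqrt\gamma$, $q\eta\lambda^2\le Cc$ and $q\eta^2=c^2\gamma$. For $c$ small enough, Lemma 1 gives
$$
|\hat g_i(T)-g_i(T)|\le\tfrac1{10}\big(\gamma+x/\lambda^2\big). \tag{16}
$$

*The event (11).* Consider $n'$ independent, centered, isotropic vectors in dimension at most $q$, with sub-Gaussian norm $O(\psi)$. By [17, Theorem 4.6.1], their empirical covariance is within $\eta$ of the identity in operator norm, with probability at least $1-2e^{-z}$, once $n'\ge C\psi^4(q+z)/\eta^2$. Apply this to the whitened pair differences on each $L_U$, and take a union bound over $U$ and $e$. Then (11) holds with probability at least $1-\zeta$ if
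$$
n\ge C\psi^4q\eta^{-2}\log(2dm/\zeta).
$$
This follows from (10), because $q\eta^{-2}\le C\theta^{-1}\lambda^{12}\log^2(2\lambda)$. We work on this event from now on. By Lemma 2, $|T|\le K+k$ throughout.

*One step.* Let $g^*=\max_{i\notin T}g_i(T)$, with $g^*=0$ if no feature remains. By (9), $x/\lambda^2\le g^*$, so all errors in (16) are at most $(\gamma+g^*)/10$.

- If the test stops the loop, then $g^*\le2\gamma$.
- If it does not, then $g^*\ge9\gamma/11$. The errors are then at most $2g^*/9$, so the feature maximizing $\hat g_i$ has $g_i\ge g^*/2$.

By (8) and (9), each addition therefore multiplies $R$ by at most $1-1/(2\lambda^2)$.

*Termination.* Let $\delta_l$ be the value of $\delta$ just after the $l$th compression, with $\delta_0=\delta(\varnothing)\le\kappa\sqrt\varrho$. By (7) and (15), $K$ further additions bring $\delta$ down to at most $\delta_l/(2\Lambda)$. Lemma 2 then gives
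$$
\delta_{l+1}\le\delta_l/2+\Lambda\eta .
$$
Unless the loop has already stopped, $\delta_l\le4\Lambda\eta$ after $O(\log(2\lambda\varrho/\theta))$ compressions. After $K$ more additions we would have $\delta\le2\eta$. Then $g^*\le R\le4k^2\eta^2<9\gamma/11$, and the test stops the loop.

*Correctness.* When the loop stops, $x\le2\lambda^2\gamma\le1/2$, so $R\le1$. By (9), $\delta(T)\le2\kappa\sqrt\gamma$. Lemma 2 gives $\delta(A)\le3\Lambda\kappa\sqrt\gamma$, and hence
$$
R(A)\le9\lambda^2\Lambda^2\gamma<\theta .
$$
Since $|A|\le k$, Assumption 3 forces $A\supseteq PA$.

If $i\in A\setminus PA$, then $R(A\setminus\{i\})=0$. By (8) and (16), $\hat g_i(A\setminus\{i\})\le\gamma/10$, so $i$ is discarded.

If $j\in PA$, then $j$ is the only parent missing from $A\setminus\{j\}$, and this set has $x\ge\theta/2$. By (9), (15) and (16),
$$
\hat g_j(A\setminus\{j\})\ge\frac{9\theta}{20\lambda^2}-\frac\gamma{10}>\gamma ,
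$$
so $j$ is kept.

*Cost.* Only the diagonals of the $\hat\Sigma^e$ and their columns indexed by $Y$ and the current set are needed. Each column costs $O(mnd)$ operations over all environments. Given these entries, each test or compression costs $O(md\,q^{O(1)})$. Multiplying by the number of steps gives the stated bound. ∎

### E. Random Interventions

The simulations in [3] perturb each parent coefficient uniformly at random. Such perturbations satisfy Assumption 2.

**Proposition 2.** For $j\in PA$, let $\beta_j^e=\beta_j+U_j^e$, where $|\beta_j|\le b$ and the $U_j^e$ are independent and uniform on $[-\rho,\rho]$. With probability at least $1-\zeta$, Assumption 2 holds with

1. $\kappa=\sqrt6\,(1+b/\rho)$, if $m\ge C(k+\log(2/\zeta))$;
2. $\kappa=2k^3(1+b/\rho)/\zeta$, if $m=k+1$.

*Proof:* We have $b_j\le b+\rho$, so it suffices to bound the covariance matrix $M$ of the unscaled coefficients from below.

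In case 1, the vectors $(1,\sqrt3\,U^e/\rho)$ have identity second moment and bounded sub-Gaussian norm. Concentration of their empirical means and second moments [17] gives $M\succeq(\rho^2/6)I$.

In case 2, condition on $\beta^1$, and let $D$ be a square matrix whose rows are $|PA|$ of the differences $\beta^e-\beta^1$. These rows are independent. A unit vector orthogonal to all rows but one has a coordinate of size at least $k^{-1/2}$. The remaining row is therefore within distance $t$ of the span of the others with probability at most $\sqrt k\,t/\rho$.

With probability at least $1-\zeta$, all these distances exceed $\zeta\rho k^{-3/2}$. Their reciprocals are the column norms of $D^{-1}$, so the least singular value of $D$ is at least $\zeta\rho k^{-2}$. Finally,
$$
M=m^{-2}\sum_{e<h}(\beta^e-\beta^h)(\beta^e-\beta^h)^\top\succeq m^{-2}D^\top D,
$$
and $m\le2k$. ∎

## 5. Lower Bounds

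### A. Sample Size

**Proposition 3.** Let $m>k$ be a power of two, let $d\ge k+15$, and let $\theta\in(0,1]$. If
$$
mn\le\frac{\log(d-k+1)}{2\theta},
$$
then every estimator of $PA(Y)$ errs with probability at least $1/2$ on some Gaussian model satisfying Assumptions 1–3 with $\kappa=1$.

*Proof:* Let $X$ and $\varepsilon_Y$ be independent and standard normal. Let $PA=\{1,\ldots,k-1,J\}$, with $J$ uniform on $\{k,\ldots,d\}$. As coefficients across environments, use $k$ nonconstant columns of the Sylvester–Hadamard matrix of order $m$, and multiply the column for $J$ by $\sqrt\theta$. These columns are centered and orthogonal, so the assumptions hold.

The Kullback–Leibler divergence of the sample from the model without the parent $J$ is $mn\theta/2$. By Fano's inequality, the error probability is at least
$$
1-\frac{mn\theta/2+\log2}{\log(d-k+1)}\ge\frac12. \qquad ∎
$$

Thus the factor $\theta^{-1}\log d$ in (10) cannot be improved. We do not determine the optimal dependence on $k$ and $\kappa$, and we do not expect the exponent $13$ to be sharp.

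### B. Running Time

Fix $\epsilon\in(0,1)$. Let $\mathcal C_\epsilon$ be the class of Gaussian models (1) with independent noises in which:

- $Y$ has exactly $k$ parents and no children, and $m\le k$;
- condition (2) and Assumptions 1 and 3 hold, with $\theta=1/2$;
- the differences $\beta^e-\beta^h$ span a space of dimension at least $k-k^\epsilon$.

In this class, best subset selection succeeds with $O(k\log d)$ samples per environment, by (11) with $q=k+1$ and $\eta=1/10$. The next result adapts the classical hardness argument for sparse approximation [18]; see also [19] for Gaussian designs.

**Theorem 3.** Unless $\mathsf{NP}=\mathsf{RP}$, no randomized algorithm with access to samples runs in time polynomial in $d$ and recovers $PA(Y)$ with probability at least $2/3$ on every model in $\mathcal C_\epsilon$.

*Proof:* By Valiant and Vazirani [20], $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable CNF formula with constant probability. The standard gate encoding preserves the number of solutions, so we may assume that clauses have at most three literals. Take such a formula, and let $k_0\ge2$ be its number of variables plus its number of clauses.

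*Vectors.* Use one coordinate for each variable $i$, one for each clause $c$, and one for each pair $(c,i)$ with $i$ occurring in $c$. Define $k_0$ groups of vectors, with unspecified entries equal to zero.

- For each variable $i$ and each value $z\in\{0,1\}$, take the vector with entry $1$ at $i$ and entry $z$ at every $(c,i)$.
- For each clause $c$ and each assignment $(z_i)$ of its variables that satisfies it, take the vector with entry $1$ at $c$ and entry $-z_i$ at each $(c,i)$.

Call these vectors $h_j$. Let $h^*$ equal $1$ on the variable and clause coordinates and $0$ elsewhere. The unique solution selects a set $S$, with one vector from each group, such that $\sum_{j\in S}h_j=h^*$.

The span of any other set of at most $k_0$ vectors is at squared distance at least $1/2$ from $h^*$. Indeed, if a group is unused, the squared distance is at least $1$. Otherwise the set has one vector from each group, and by uniqueness two of them disagree at some $(c,i)$. Exactly one of the two is nonzero at $(c,i)$. If its coefficient is $y$, the squared error is at least $(y-1)^2+y^2\ge1/2$.

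*The model.* Let $t=\lceil k_0^{1/\epsilon}\rceil$ and $k=k_0+t$. Take $t$ independent standard normal dummy features. For each vector $h_j$, take a feature
$$
X_j=h_j^\top\Xi+2^{-d}\xi_j,
$$
where $\Xi$ and $\xi$ are independent standard normal vectors and $d$ is the total number of features. The covariance of $X$ is nonsingular. By Cholesky factorization, $X$ is generated by an acyclic linear model with independent Gaussian noises.

Let $PA$ consist of $S$ and the dummy features, and let $\sigma=1$. Use $t+2$ environments. In the first, all parent coefficients equal $1$. In the second, those on $S$ are doubled. In each of the others, the coefficient of one dummy feature is doubled. Then (2) holds, and the changes have rank $t+1\ge k-k^\epsilon$.

A set of at most $k$ features that omits a parent either omits a dummy feature, or contains at most $k_0$ other features and these differ from $S$. In both cases the excess residual variance is at least $1/2$ in every environment. The model therefore belongs to $\mathcal C_\epsilon$.

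*Simulation.* We can sample this model approximately without knowing $S$, by replacing $\sum_{j\in S}X_j$ with $(h^*)^\top\Xi$ in the equation for $Y$. The Kullback–Leibler divergence per sample is at most $2k_04^{-d}$. For polynomially many samples, read to polynomially many bits, the total variation error is negligible. The supposed algorithm would thus recover $S$, and hence the solution of the formula, with constant probability. ∎

**Remark 3.** In these hard instances $\varrho$ is polynomial in $d$, the causal order of $Y$ is known, and every parent coefficient changes. Among the hypotheses of Theorem 2, only Assumption 2 fails. Theorem 3 concerns worst-case coefficients. Whether far fewer than $k$ random interventions permit an efficient algorithm is left open.
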